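# A Short Proof of the (1 − 1/e)-Approximation for Fixed-Profit Generalized Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Generalized Assignment Problem with fixed profits* (Fixed-Profit GAP), $n$ items are to be packed into $m$ bins of given capacities so as to maximize the packed profit. The size of an item may depend on the bin, but its profit does not. Beniaminy's thesis and the corresponding paper of Nutov, Beniaminy and Yuster show that this problem has a deterministic polynomial-time $(1-1/e)$-approximation algorithm. We give a short, self-contained proof of that theorem, with exactly the same ratio. It uses no linear programming, fractional solutions, probability or knapsack approximation scheme. The algorithm guesses one item and then lets the bins repack themselves, using rounded versions of the item weights that Gairing introduced for covering games. The guessed item pays for the entire rounding error.

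## Contents

1. Introduction
2. Problems Considered in this Work
3. A $(1-1/e)$-Approximation Algorithm for Fixed-Profit GAP
4. Extensions
5. Conclusions

## 1 Introduction

Assigning jobs to resources of limited capacity is a basic task in scheduling, loading and data storage. Maximizing the profit of the assigned jobs is NP-hard already for one resource, so one looks for guarantees of the following kind.

**Definition 1.1** *An algorithm for a maximization problem is a* **$\rho$-approximation algorithm** *if it runs in polynomial time and always returns a feasible solution of value at least $\rho\cdot\mathrm{opt}$, where* opt *is the optimal value.*

The main theorem of Beniaminy's thesis [1, Theorem 4.1], published in [13], gives a deterministic algorithm with $\rho=1-1/e$ for Fixed-Profit GAP. Our purpose is to prove this theorem by elementary means.

Section 2 states the problems, reviews the known proofs, and identifies the ideas we borrow. Section 3 contains the whole proof and relies on no outside result. Section 4 treats color constraints, the integrality gap, and profits that depend on the bin. Section 5 concludes.

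## 2 Problems Considered in this Work

All sizes, capacities and profits are non-negative integers. For a function $f$ on items and a set $S$ of items, we write $f(S)=\sum_{i\in S}f(i)$.

### 2.1 The Generalized Assignment Problem (GAP)

**Generalized Assignment Problem (GAP):**

*Instance:* Items $I$ and bins $J$, with $|I|=n$ and $|J|=m$; a capacity $c(j)$ for each bin; a size $\ell(i,j)$ and a profit $p(i,j)$ for each item-bin pair.

*Objective:* Choose pairwise disjoint sets $A_j\subseteq I$, where $A_j$ fits in bin $j$, maximizing $\sum_{j\in J}\sum_{i\in A_j}p(i,j)$.

Here a set $S$ *fits* in bin $j$ if $\sum_{i\in S}\ell(i,j)\le c(j)$. Every subset of a fitting set also fits. In **Fixed-Profit GAP** we have $p(i,j)=p(i)$ for all $j$.

### 2.2 Related problems

In the version with **color constraints**, each item has a color, and a bin may hold items of at most $K$ different colors, for a constant $K\ge1$.

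In the **general covering problem** [8], one picks a set from each of $m$ families so as to maximize the profit of the union. Fixed-Profit GAP is the case where family $j$ consists of the sets that fit in bin $j$, since surplus copies of an item can be discarded. These families may be exponentially large, and optimizing over even one of them is NP-hard.

### 2.3 Previous work

Chekuri and Khanna [3] derived a $1/2$-approximation for GAP from the work of Shmoys and Tardos [17]. We know of the following routes to the ratio $1-1/e$, or arbitrarily close to it. Each calls an approximation scheme for knapsack. All but [1, 13] allow bin-dependent profits.

| Source | Ratio | Further ingredients |
|---|---|---|
| Beniaminy [1]; Nutov, Beniaminy and Yuster [13] | $1-1/e$ | Exponential-size LP, ellipsoid method with approximate separation, randomized rounding, a sharpened estimate of $(1-1/m)^m$, derandomization |
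| Fleischer, Goemans, Mirrokni and Sviridenko [7] | $1-1/e$ | Approximate solution of an exponential-size LP, randomized rounding |
| Calinescu, Chekuri, Pál and Vondrák [2] | $1-1/e-o(1)$, randomized | Multilinear extension, discretized continuous greedy, sampling, rounding |
| Fadaei and Bichler [4] | $1-1/e-\varepsilon$, randomized | Concave relaxation, fractional local search, rounding |
| Ganz Rozenman, Kulik, Schwartz and Singh [9] | $1-1/e-\varepsilon$, randomized | Multilinear extension, swaps timed by a non-homogeneous Poisson process |

The last three would have to be derandomized, and their small loss removed, to give the theorem of [1]. Feige and Vondrák [5] exceed $1-1/e$ by a very small constant, using a more involved LP rounding.

The work closest to ours concerns covering. Gairing [8] found a rule for rewarding the players who cover an element, under which every pure Nash equilibrium covers at least $1-1/e$ of the optimum. He derived a local search algorithm from it. Filmus and Ward [6] use essentially the same coefficients for maximum coverage over a matroid, where the sets are listed explicitly. Paccagnan and Marden [14] apply rules of this kind to caches with cardinality constraints, where a best response is found by sorting. For GAP itself, the local search in [7] repacks one bin at a time according to the true profit, and achieves $1/2-\varepsilon$.

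### 2.4 This work: a simpler proof

Two obstacles separate the covering argument from the theorem of [1]. First, finding an improving move is a knapsack problem, and the number of moves must also be bounded. Settling for approximate moves loses an $\varepsilon$ in the ratio. Second, the usual way to recover this $\varepsilon$ is to guess one set of an optimal solution [2, 6]. Here such a set is the whole content of a bin, for which there are exponentially many candidates.

We remove both obstacles by guessing a single *item*, the most profitable one in an optimal solution. Let its profit be $P$. We round all weights to multiples of $P/(2n)$, so that they become integers between $0$ and $4n$ in this unit. Then each knapsack problem can be solved exactly, and the search reaches an exact local optimum in polynomial time. The total rounding error is at most $P$, which the guessed item repays.

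The ingredients are not ours. The coefficients (1) and the count in Proposition 3.3 are Gairing's [8], in limiting form; see also [6]. The potential is Rosenthal's [15]. Scaling followed by dynamic programming is the standard treatment of knapsack [10, 12]. Rounding weights to shorten a local search is also a standard device, as is guessing the most profitable elements [11, 16]. Our contribution is to combine them into a complete proof of the exact, deterministic theorem. We have not found this proof in the literature.

## 3 A $(1-1/e)$-Approximation Algorithm for Fixed-Profit GAP

**Theorem 3.1 ([1, 13])** *There is a deterministic $(1-1/e)$-approximation algorithm for Fixed-Profit GAP.*

We first describe a local search. Its input is an instance with at most $n$ items, together with an integer $P>0$ such that $p(i)\le P$ for every item $i$.

For $k\ge0$ let

$$a_k=\frac1{k+1}+\frac1{(k+1)(k+2)}+\frac1{(k+1)(k+2)(k+3)}+\cdots. \tag{1}$$

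Term by term, we see that

$$e-1=a_0\ge a_1\ge a_2\ge\cdots\qquad\text{and}\qquad k\,a_{k-1}=1+a_k\quad(k\ge1). \tag{2}$$

Put $\delta=P/(2n)$. For each item $i$ and each $0\le k<m$, fix a non-negative integer multiple $w(i,k)$ of $\delta$ such that

$$a_k\,p(i)-2\delta\;\le\; w(i,k)\;\le\; a_k\,p(i). \tag{3}$$

To compute one, multiply the sum of the first $2n$ terms of (1) by $p(i)$, and round down to a multiple of $\delta$. The omitted terms contribute at most $P\sum_{r>2n}\frac1{r(r-1)}=\delta$, so (3) holds. Since $a_k<2$, we have $w(i,k)/\delta\in\{0,1,\dots,4n\}$.

The search keeps a fitting set $A_j$ in each bin $j$. *These sets may overlap.* Let $k(i)$ be the number of bins currently holding item $i$, and let $k_j(i)$ be the number of such bins other than $j$. The *weight* of a set $S$ for bin $j$ is

$$W_j(S)=\sum_{i\in S}w\bigl(i,k_j(i)\bigr).$$

The function $W_j$ depends only on the contents of the other bins. The search is as follows.

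```
A_j ← ∅ for every bin j
While some set S fits in some bin j and W_j(S) > W_j(A_j) do
    A_j ← S
End While
Keep one copy of each packed item and discard its other copies
```

The output is a feasible assignment.

**Proposition 3.2** *The local search can be carried out in polynomial time.*

**Proof:** Consider the potential

$$\Phi=\sum_{i}\ \sum_{k=0}^{k(i)-1}w(i,k).$$

Emptying bin $j$ lowers $\Phi$ by $W_j(A_j)$, and refilling it with $S$ raises $\Phi$ by $W_j(S)$. Hence each iteration raises $\Phi$ by a positive multiple of $\delta$. As $0\le\Phi\le nm\cdot4n\delta$, there are at most $4mn^2$ iterations.

Testing the loop condition for bin $j$ is a knapsack problem with integer values $v_i=w(i,k_j(i))/\delta\le4n$, and the usual dynamic program solves it exactly. Namely, let $L(i,v)$ be the least size of a subset of the first $i$ items with total value $v$, or $\infty$ if there is none. Then

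$$L(i,v)=\min\{L(i-1,v),\ L(i-1,v-v_i)+\ell(i,j)\}.$$

Only values $v\le4n^2$ occur, so a fitting set of maximum weight is found in $O(n^3)$ steps. $\square$

**Proposition 3.3** *If the local search returns profit $\alpha$, and some feasible assignment has profit $\beta$, then*

$$\alpha+P\;\ge\;(e-1)(\beta-\alpha).$$

**Proof:** Consider the sets $A_j$ when the loop ends, and let $A$ be their union, so $p(A)=\alpha$. Let $(O_j)_{j\in J}$ be a feasible assignment whose union $O$ has $p(O)=\beta$. Put $q(i)=a_{k(i)}\,p(i)$.

An item $i\in A$ lies in $k(i)$ bins, and has weight $w(i,k(i)-1)$ in each of them. By (3) and (2),

$$\sum_j W_j(A_j)\;\le\;\sum_{i\in A}k(i)\,a_{k(i)-1}\,p(i)\;=\;p(A)+q(A).$$

Since $k_j(i)\le k(i)$, every item $i$ has weight at least $q(i)-2\delta$ for every bin, again by (3) and (2). The sets $O_j$ are disjoint, so

$$\sum_j W_j(O_j)\;\ge\;q(O)-2n\delta\;=\;q(O)-P.$$

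The loop has ended, so $W_j(A_j)\ge W_j(O_j)$ for all $j$. Therefore

$$p(A)+P\;\ge\;q(O)-q(A)\;=\;q(O\setminus A)-q(A\setminus O).$$

We have $q(i)=(e-1)p(i)$ for $i\notin A$, and $q(i)\le(e-1)p(i)$ for $i\in A$. Thus the right-hand side is at least

$$(e-1)\bigl(p(O\setminus A)-p(A\setminus O)\bigr)=(e-1)(\beta-\alpha).\qquad\square$$

**Proof of Theorem 3.1:** For every pair $(i^*,j^*)$ with $p(i^*)>0$ and $\ell(i^*,j^*)\le c(j^*)$, do the following, starting from the original instance.

1. Set $P=p(i^*)$. Delete $i^*$ and all items of profit greater than $P$, and reduce the capacity of $j^*$ by $\ell(i^*,j^*)$.
2. Run the local search on the reduced instance, and then add $i^*$ to bin $j^*$.

Return the best of these at most $nm$ feasible assignments. If there is no such pair, then $\mathrm{opt}=0$ and we return the empty assignment. By Proposition 3.2 the running time is polynomial.

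Consider the run in which $i^*$ is a most profitable item of an optimal assignment and $j^*$ is its bin. The rest of that assignment is feasible in the reduced instance, with profit $\beta=\mathrm{opt}-P$. If the local search returns profit $\alpha$, the run earns $z=\alpha+P$. Proposition 3.3 now reads

$$z\;\ge\;(e-1)(\mathrm{opt}-z),$$

that is, $z\ge(1-1/e)\,\mathrm{opt}$. $\square$

In total the algorithm performs $O(m^3n^6)$ arithmetic operations on numbers of polynomial length. The number of operations is bounded independently of the sizes, capacities and profits.

## 4 Extensions

The proof in [1] also yields a result on color constraints and a bound on the integrality gap. We recover both, and then treat general profits. Theorem 3.1 does not depend on this section.

### 4.1 Color Constraints

**Corollary 4.1 ([1])** *For every constant $K$, Fixed-Profit GAP with at most $K$ colors per bin has a deterministic $(1-1/e)$-approximation algorithm.*

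**Proof:** Include the color constraint in the meaning of "fits". In the reduced instance, say that $S$ fits in $j^*$ if $S\cup\{i^*\}$ fits there in the original instance. Subsets of fitting sets still fit, and only the test of the loop condition changes. For each of the $O(n^K)$ sets of at most $K$ colors, run the dynamic program on the items of those colors. For bin $j^*$, use only the color sets that contain the color of $i^*$. $\square$

### 4.2 The Integrality Gap

The *configuration LP* has a variable $y_{S,j}\ge0$ for each bin $j$ and each set $S$ that fits in $j$. Write $x_i=\sum_j\sum_{S\ni i}y_{S,j}$. The LP maximizes $\sum_i p(i)x_i$, subject to $x_i\le1$ for each item and $\sum_S y_{S,j}\le1$ for each bin. Let $\nu$ be its optimal value.

**Corollary 4.2 ([1])** *Every instance of Fixed-Profit GAP has a feasible assignment of profit at least $(1-1/e)\nu$.*

**Proof:** Run the local search with the unrounded weights $w(i,k)=a_kp(i)$. It stops, since $\Phi$ strictly increases and there are finitely many states. Define $A$ and $q$ as in Proposition 3.3, and let $y$ be an optimal LP solution. For each bin,

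$$W_j(A_j)\ge\sum_S y_{S,j}W_j(S)\ge\sum_S y_{S,j}\,q(S).$$

Summing over the bins gives $p(A)+q(A)\ge\sum_i x_iq(i)$. Hence

$$p(A)\;\ge\;\sum_{i\notin A}x_i\,q(i)-\sum_{i\in A}(1-x_i)\,q(i)\;\ge\;(e-1)\bigl(\nu-p(A)\bigr).\qquad\square$$

This is an existence statement. Our polynomial-time guarantee is relative to opt, as in the statement of the theorem in [1]. The algorithm of [1] also attains the ratio relative to $\nu$.

### 4.3 Profits that Depend on the Bin

The ratio $1-1/e$ for general GAP is due to [7]. It follows from Section 3 by the familiar device of slicing each profit into layers, which also underlies the objective function in [4].

**Corollary 4.3** *GAP has a deterministic $(1-1/e)$-approximation algorithm.*

**Proof:** Assume $\mathrm{opt}>0$. Guess a most profitable pair $(i^*,j^*)$ of an optimal assignment, and let $P=p(i^*,j^*)$. Delete $i^*$ and reduce $c(j^*)$ as before. Forbid each pair with $p(i,j)>P$ by giving it size $c(j)+1$ and profit $0$.

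For each remaining item $i$, let $u_1<\dots<u_r$ be the distinct positive values among its profits $p(i,j)$, and let $u_0=0$. Give $i$ *layers* $1,\dots,r$, where layer $s$ has the fixed profit $u_s-u_{s-1}$. A bin $j$ that holds $i$ is said to hold the layers of $i$ with $u_s\le p(i,j)$. Their profits sum to $p(i,j)$.

There are at most $N=nm$ layers. Define $\delta$, $w$, $k$, $k_j$ and $\Phi$ for layers instead of items, with $N$ in place of $n$. Let $W_j(S)$ be the total weight of the layers that bin $j$ would hold if it held $S$. This is still a sum over the items of $S$, each contributing a multiple of $\delta$ that is at most $2P=4N\delta$. So the proof of Proposition 3.2 applies.

When the loop ends, keep each item in the most profitable bin that holds it. This earns exactly the total profit of the layers held by at least one bin. In any feasible assignment the bins hold disjoint sets of layers, whose total profit is the profit of the assignment. So the proof of Proposition 3.3 applies, with $A$ and $O$ as sets of layers. Adding $i^*$ to $j^*$ finishes the proof as in Theorem 3.1. $\square$

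## 5 Conclusions

The deterministic $(1-1/e)$-approximation for Fixed-Profit GAP follows from the identity $ka_{k-1}=1+a_k$, a bounded potential, and one guessed item. The same argument handles a constant bound on the colors per bin, as well as bin-dependent profits.

We made no attempt to optimize the running time, and the randomized algorithm of [9] is much faster when a loss of $\varepsilon$ is acceptable. One remaining question is how fast the exact ratio can be attained deterministically. Another is whether a comparably short argument can exceed $1-1/e$ by a constant, as the LP rounding of [5] does.

## References

[1] I. Beniaminy, *Approximation Algorithms for Generalized Assignment Problems*, M.Sc. thesis, The Open University of Israel, 2005.

[2] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, *SIAM J. Computing* 40 (2011), 1740–1766.

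[3] C. Chekuri and S. Khanna, A PTAS for the multiple knapsack problem, *SODA 2000*, 213–222.

[4] S. Fadaei and M. Bichler, A truthful mechanism for the generalized assignment problem, arXiv:1410.1703.

[5] U. Feige and J. Vondrák, Approximation algorithms for allocation problems: improving the factor of $1-1/e$, *FOCS 2006*, 667–676.

[6] Y. Filmus and J. Ward, The power of local search: maximum coverage over a matroid, *STACS 2012*, 601–612.

[7] L. Fleischer, M. X. Goemans, V. S. Mirrokni and M. Sviridenko, Tight approximation algorithms for maximum separable assignment problems, *Mathematics of Operations Research* 36 (2011), 416–431.

[8] M. Gairing, Covering games: approximation through non-cooperation, *WINE 2009*, 184–195.

[9] A. Ganz Rozenman, A. Kulik, R. Schwartz and M. Singh, A Poisson process for submodular maximization, arXiv:2605.03071, 2026.

[10] O. H. Ibarra and C. E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, *J. ACM* 22 (1975), 463–468.

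[11] S. Khuller, A. Moss and J. Naor, The budgeted maximum coverage problem, *Information Processing Letters* 70 (1999), 39–45.

[12] E. L. Lawler, Fast approximation algorithms for knapsack problems, *Mathematics of Operations Research* 4 (1979), 339–356.

[13] Z. Nutov, I. Beniaminy and R. Yuster, A $(1-1/e)$-approximation algorithm for the generalized assignment problem, *Operations Research Letters* 34 (2006), 283–288.

[14] D. Paccagnan and J. R. Marden, Utility design for distributed resource allocation – Part II: applications to submodular, covering, and supermodular problems, arXiv:1807.01343.

[15] R. W. Rosenthal, A class of games possessing pure-strategy Nash equilibria, *International J. Game Theory* 2 (1973), 65–67.

[16] S. Sahni, Approximate algorithms for the 0/1 knapsack problem, *J. ACM* 22 (1975), 115–124.

[17] D. B. Shmoys and É. Tardos, An approximation algorithm for the generalized assignment problem, *Mathematical Programming* 62 (1993), 461–474.
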